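# Beyond Biconnectivity: Subgraph GNNs Climb the Connectivity Hierarchy, Spectral Distances Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Luo, Wang and He (2023) proposed biconnectivity as a measure of the expressive power of graph neural networks. They found two frameworks that capture it: the subgraph network ESAN, and the distance-based test GD-WL that underlies Graph Transformers. They suggested higher connectivity as a hierarchy parallel to the Weisfeiler-Lehman hierarchy. We show that this hierarchy separates the two frameworks sharply.

ESAN, with one marked node per subgraph, determines the minimum edge cut between every pair of nodes of every graph. It therefore decides $k$-edge-connectivity for all $k$ at once. It also decides $k$-vertex-connectivity on all graphs with at least $2k^2$ nodes.

In contrast, GD-WL with shortest path distance, resistance distance, or any other random-walk encoding fails at every level $k\ge7$, for both edges and vertices. Even with all eigenspace projections of the adjacency and Laplacian matrices, it cannot tell vertex connectivity at most $12$ from vertex connectivity at least $n/48$.

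## 1 Introduction

The expressive power of graph neural networks (GNNs) is usually measured against the Weisfeiler-Lehman (WL) tests. Such a comparison says little about which graph problems a model can solve. Zhang et al. (2023a) proposed to test models on cut vertices and cut edges instead. Most architectures fail this test, but two pass it:

- DSS-WL with node marking, the algorithm behind ESAN (Bevilacqua et al., 2022).
- GD-WL with shortest path distance (SPD) and resistance distance (RD), implemented by the Transformer Graphormer-GD.

Their paper closes by proposing the higher levels of connectivity as a new scale for GNNs. It is natural to expect that higher levels need larger models. The proofs for biconnectivity use the fact that distances add across a cut vertex, which fails for separators of two nodes. Kiefer and Neuen (2022) detect separators of size $k\ge 2$ with $k$-FWL, at cost $n^{k+1}$ per iteration. A linear programming argument handles all levels if *both* endpoints of a flow are marked, but this takes $n^2$ copies of the graph (Appendix B). So how high do the two efficient frameworks climb?

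We first show that **GD-WL stops at a constant level**. We construct pairs of graphs whose random walks look the same from every node, although one graph has a cut of six edges and the other is arbitrarily highly connected. No choice of spectral distance repairs this.

Our main positive result is that **ESAN needs no modification to reach every level**. The color of $v$ in the subgraph that marks $u$ determines the minimum $u$–$v$ edge cut. For vertex connectivity, each fixed level is solved on all but finitely many graphs. The proofs use no distances. They rest on a reciprocity identity supplied by ESAN's aggregation across subgraphs.

**Table 1.** Summary of results for graphs with $n$ nodes and $m$ edges. The first row is due to Zhang et al. (2023a).

| Problem | GD-WL, spectral encodings | DSS-WL (ESAN) |
|---|---|---|
| Biconnectivity | ✓ | ✓ |
| $k$-edge-connectivity | ✗ for every $k\ge7$ | ✓ for every $k$ |
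| All-pairs minimum edge cuts | ✗ | ✓ |
| Tree of edge-connected components | ✗ | ✓ |
| $k$-vertex-connectivity | ✗ for every $k\ge7$ | ✓ if $n\ge2k^2$ |
| Reference | Theorems 3.1, 3.2 | Theorems 4.1, 4.3, Corollary 4.2 |
| Time per iteration | $n^2$ | $n(n+m)$ |

## 2 Preliminary

**Notations.** Graphs are finite, simple and connected. For $W\subseteq V$, let $\partial W$ be the set of edges with exactly one end in $W$, and let $\delta(W)=|\partial W|$. We say that $W$ *splits* a set $C$ if both $C\cap W$ and $C\setminus W$ are nonempty. Multisets are written $\{\!\{\ \}\!\}$, and $\operatorname{avg}$ denotes a uniform average.

**Definition 2.1 (Edge connectivity).** Let $\lambda(u,v)$ be the minimum of $\delta(W)$ over all $W$ with $u\in W$ and $v\notin W$, and put $\lambda(u,u)=\infty$. Let $\lambda(G)=\min_{u,v}\lambda(u,v)$. The classes of the equivalence relation $\lambda(u,v)\ge k$ are the *$k$-edge-connected components*. The *component tree* has these classes at level $k$, for $1\le k\le n$, with parents given by inclusion.

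**Definition 2.2 (Vertex connectivity).** A *separation* is a partition $(A,S,B)$ of $V$ in which $A$ and $B$ are nonempty and no edge joins them. We call $S$ a *separator*. The least size of a separator is $\kappa(G)$, with $\kappa(K_n)=n-1$.

A graph is $k$-edge-connected if $\lambda(G)\ge k$ and $k$-vertex-connected if $\kappa(G)\ge k$. Always $\kappa(G)\le\lambda(G)$.

**DSS-WL with node marking.** For each *root* $u$, the algorithm keeps a coloring $\chi^u$ of $V$. Initially $\chi^u$ only distinguishes $u$ from the other nodes. The algorithm iterates
$$\chi(v)\leftarrow\operatorname{hash}\{\!\{\chi^u(v):u\in V\}\!\},$$
$$\chi^u(v)\leftarrow\operatorname{hash}\big(\chi^u(v),\{\!\{\chi^u(w):w\sim v\}\!\},\chi(v),\{\!\{\chi(w):w\sim v\}\!\}\big).$$
When comparing two graphs, we iterate until all colorings are jointly stable. We call $\chi(v)$ the *color* of $v$ and $\chi^u(v)$ the *type* of the pair $(u,v)$.

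**GD-WL.** Given a pairwise encoding $d_G$, this algorithm starts from a constant coloring and iterates
$$\chi(v)\leftarrow\operatorname{hash}\{\!\{(d_G(v,u),\chi(u)):u\in V\}\!\}.$$

**Definition 2.3 (Spectral encoding).** Let $\mathbf N=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ be the normalized adjacency matrix. An encoding is *spectral* if $d_G(u,v)$ is a function of $m$, the spectrum of $\mathbf N$, the degrees of $u$ and $v$, and the sequence
$$\big(\mathbf N^t_{uu},\ \mathbf N^t_{uv},\ \mathbf N^t_{vv}\big)_{t\ge0}.$$

This sequence determines the corresponding entries of every eigenspace projection $\Pi_\theta$ of $\mathbf N$. SPD is spectral, being the least $t$ with $\mathbf N^t_{uv}>0$. RD is spectral, since it equals
$$\sum_{\theta\ne1}\frac1{1-\theta}\Big\|\Pi_\theta\Big(\frac{e_u}{\sqrt{\deg u}}-\frac{e_v}{\sqrt{\deg v}}\Big)\Big\|^2$$
(Lovász, 1993). Hitting times, PageRank scores, random-walk probabilities and tuples of such encodings are spectral as well.

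**Problem setup.** The *representation* of a graph is its multiset of node colors. An algorithm *decides* a property if graphs with equal representations agree on it.

## 3 Investigating GD-WL via Higher Connectivity

Call two graphs *spectrally indistinguishable* if GD-WL gives them equal representations for every spectral encoding and every number of iterations.

**Theorem 3.1.** For every $k$ there are spectrally indistinguishable graphs $G$ and $H$ with
$$\kappa(G)\le\lambda(G)\le6\qquad\text{and}\qquad\lambda(H)\ge\kappa(H)\ge k.$$

Graphormer-GD is bounded by GD-WL with SPD and RD (Zhang et al., 2023a, Theorem 4.4). It therefore decides no level $k\ge7$ and cannot approximate either connectivity within any constant factor, whatever its width and depth.

One might hope to do better with a different graph matrix. On regular graphs, however, the adjacency matrix and the Laplacian are affine functions of $\mathbf N$. The next result thus covers encodings built from all three.

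**Theorem 3.2.** For every even $r\ge6$ there are spectrally indistinguishable $(2r-1)$-regular graphs $G$ and $H$ on $n=24r$ nodes with $\kappa(G)\le12$ and $\kappa(H)\ge n/48$.

**Why do distances fail?** We join three hubs in a ring, using a wide channel and a narrow channel for each link. The two channels transmit random walks identically but have very different capacities. We then take two double covers of the ring. In $G$ the wide channels form two triangles, held together only by narrow channels. In $H$ they form one hexagon. Walks could detect this difference only by crossing channels, and the contributions of the two channels cancel. The proofs are in Appendix A.1.

## 4 Provable Expressiveness of ESAN and DSS-WL

ESAN is strictly weaker than 2-FWL (Zhang et al., 2023b). Nevertheless, it captures the edge connectivity of every pair of nodes.

**Theorem 4.1.** Let $u,v$ be nodes of $G$ and let $u',v'$ be nodes of $H$. Under DSS-WL with node marking,
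$$\chi_G^u(v)=\chi_H^{u'}(v')\quad\Longrightarrow\quad\lambda_G(u,v)=\lambda_H(u',v').$$

In particular, the type of an edge determines the size of the smallest cut containing it. Cut edges are the case of size one.

**Corollary 4.2.** The DSS-WL representation of $G$ determines $\lambda(G)$ and the isomorphism type of the component tree.

**Theorem 4.3.** Let $G$ and $H$ be $n$-node graphs with equal DSS-WL representations, and let $\kappa=\kappa(G)$.

1. $\kappa(H)\le\kappa\cdot\frac{n+\kappa}{n-\kappa}$.
2. If $n>2\kappa^2+\kappa$, then $\kappa(H)=\kappa$.
3. If $n\ge2(\kappa+1)^3$ and $\chi_G(v)=\chi_H(v')$, then $v$ lies in a minimum separator of $G$ if and only if $v'$ lies in one of $H$.

Thus ESAN decides $k$-vertex-connectivity whenever $n\ge2k^2$. For triconnectivity, $n\ge11$ suffices.

**How can one marked node reveal a large cut?** In a vertex-transitive graph, one can move a smallest side of a minimum cut by automorphisms and show that its images do not overlap (Watkins, 1970; Mader, 1971). Nodes of equal color need not be related by an automorphism. We can still move a cut *fractionally*, by recording for each type how often it falls on one side.

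Suppose a cut $(A,B)$ splits a color class. We move $A$ in this way to a root in $B$ and intersect the result with $B$. On average, the intersection has no larger a boundary than $B$ (Lemma A.5). If $B$ is minimal, the intersection must be all of $B$. This forces $B$ to be recognizable from its roots. The proofs are in Appendices A.2–A.4.

**A consequence in graph theory.** The argument extends Mader's theorem on vertex-transitive graphs to graphs that may have no symmetry.

**Corollary 4.4.** If all nodes of a graph have the same DSS-WL color, then its edge connectivity equals its degree.

## 5 Conclusion

Subgraph GNNs and distance-based Transformers are equally successful on biconnectivity, but higher connectivity separates them. For ESAN, no level requires a larger model. For GD-WL, no spectral encoding gives even a constant-factor approximation.

Three questions remain open. First, we have not determined whether GD-WL decides levels $3$ through $6$. Second, we do not know how far the size conditions in Theorem 4.3 can be weakened. Third, our proofs use aggregation across subgraphs, and we do not know whether exact connectivity can be obtained without it.

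# Appendix

## A Proof of Theorems

### A.1 Counterexamples

The *weight* of a walk $x_0,\dots,x_t$ is $\prod_{0<i<t}1/\deg x_i$. For $t\ge1$, the total weight of the $t$-step walks from $x$ to $y$ is $\sqrt{\deg x\deg y}\,\mathbf N^t_{xy}$.

**Definition A.1.** A *ring* is a graph $F$ whose nodes are partitioned into *hubs* $U_j$ and *channels* $P_j,Q_j$, for $j=1,2,3$ modulo $3$. Every edge lies inside one part or joins $P_j\cup Q_j$ to $U_j\cup U_{j+1}$.

The ring is *balanced* if the following holds for all $j$, $t$, $x\in U_j$ and $y\in U_{j+1}$. The $t$-step walks from $x$ to $y$ with interior in $P_j$ have the same total weight as those with interior in $Q_j$.

A signing $\sigma:E(F)\to\{\pm1\}$ defines a double cover on $V(F)\times\{\pm1\}$, in which $(x,i)$ is adjacent to $(y,\sigma(xy)i)$ for each edge $xy$. We use two signings.

- $\sigma_G$ is negative exactly on the edges between $Q_j$ and $U_{j+1}$, for all $j$.
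- $\sigma_H$ is obtained from $\sigma_G$ by reversing the signs of all edges between $Z:=P_3\cup Q_3$ and $U_1$.

Call the resulting covers $G$ and $H$. The copies of the channels $P_j$ link the six hub copies into two triangles in $G$ and into one hexagon in $H$.

**Lemma A.2.** If $F$ is balanced, then $G$ and $H$ are spectrally indistinguishable.

*Proof.* Let $W^t(x,y)$ be the total weight of the $t$-step walks from $x$ to $y$ in $F$. Let $W_G^t$ and $W_H^t$ be the same sums with each walk multiplied by the product of its edge signs.

A *crossing* is a segment of a walk that joins two different hubs and has its interior in one channel. Consider the walks that contain a crossing. Group them by the part before the first crossing, the endpoints and length of that crossing, and the part after it. Under either signing, crossings through $P_j$ and through $Q_j$ have opposite signs. By balance, each group contributes zero.

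Every remaining walk visits at most one hub. Its two signs differ exactly when it visits $U_1$ and has exactly one endpoint in $Z$. For such walks, this is equivalent to having one endpoint in $Z$ and the other in $U_1\cup P_1\cup Q_1$. Put $\varepsilon(x,y)=-1$ for these pairs and $\varepsilon(x,y)=1$ for all others. Then
$$W_H^t(x,y)=\varepsilon(x,y)\,W_G^t(x,y)\quad\text{for all }t,\qquad\varepsilon(x,x)=1.$$

In $G$, the $t$-step walks from $(x,i)$ to $(y,i')$ have total weight $\frac12\big(W^t(x,y)+ii'W_G^t(x,y)\big)$, and likewise in $H$. Degrees are inherited from $F$. Hence the diagonals of $\mathbf N^t$ agree in the two covers, and so do the spectra. Every spectral encoding therefore satisfies
$$d_H\big((x,i),(y,i')\big)=d_G\big((x,i),(y,\varepsilon(x,y)i')\big).$$
Negating all second coordinates is an automorphism of each cover. By induction on the iterations, the GD-WL color of $(x,i)$ depends only on $x$ and is the same in $G$ and $H$. ∎

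We begin with the simpler of the two constructions.

**Proof of Theorem 3.2.** Let $U_j=L_j\sqcup R_j$ with $|L_j|=2r-2$ and $|R_j|=r$. Divide each of these sets into two equal halves. The channels are independent sets.

- $Q_j$ has two nodes. Each is adjacent to its own half of $L_j$ and to all of $R_{j+1}$.
- $P_j$ has $r$ nodes. Each is adjacent to all of $L_j$ and to its own node of $R_{j+1}$.

Join corresponding halves of $L_j$ and $R_j$ completely. Put an $(r/2-2)$-regular graph on $L_j$ and an $(r-3)$-regular graph on $R_j$.

Channel nodes have degree $2r-1$. Nodes of $L_j$ have degree $(r+1)+r/2+(r/2-2)=2r-1$. Nodes of $R_j$ have degree $3+(r-1)+(r-3)=2r-1$. The covers have $24r$ nodes.

Each pair in $L_j\times R_{j+1}$ has exactly one common neighbor in $P_j$ and one in $Q_j$. So the ring is balanced, and Lemma A.2 applies.

Deleting the twelve copies of nodes of $Q_1\cup Q_2\cup Q_3$ disconnects $G$.

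Now delete fewer than $r/2$ nodes from $H$. Each copy of $L_j\cup P_j$ stays connected. Every surviving copy of a node of $R_j\cup Q_j$ keeps a neighbor in a copy of $L_j$. Each matching between copies of $P_j$ and $R_{j+1}$ keeps an edge. The hexagon therefore survives, and $\kappa(H)\ge r/2=n/48$. ∎

**Proof of Theorem 3.1.** Assume $k\ge2$ and put $M=k^3+k^2+1$. Consider the list of pairs
$$(k^3,k^2M),\ (1,k^2+k),\ (1,k),\ (1+k,k),\ (1+2k,k),\ \dots,\ (M,k).$$
Consecutive pairs $(a,b),(a',b')$ satisfy $a'b-ab'=k^2$. This property is preserved when the sum of two consecutive pairs is inserted between them.

Since $\gcd(k,M)=1$, there is a $J\ge1$ with $M\mid1+Jk^3$. Make $J$ successive insertions next to the first pair and $M-1$ next to the last pair. Write the resulting list as $(a_i,b_i)_{i=0}^{\ell}$. Then $a_1=1+Jk^3$ and $b_{\ell-1}=Mk$. Direct calculation and the equality of consecutive determinants give
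$$a_0a_\ell=b_0b_\ell,\qquad\frac{a_i}{a_{i-1}+a_{i+1}}=\frac{b_i}{b_{i-1}+b_{i+1}}\quad(0<i<\ell).\tag{1}$$
All $b_i$ are at least $k$. So are all $a_i$, except for two consecutive ones that equal $1$.

*The ring.* Let $U_j$ be a clique on $L_j\sqcup R_j$, where $|L_j|=k^2M$ and $|R_j|=M$. The channel $Q_j$ consists of independent layers of sizes $a_1,\dots,a_{\ell-1}$, with consecutive layers completely joined. Attach it by biregular bipartite graphs, so that each node of the first layer has $a_0$ neighbors in $L_j$ and each node of the last layer has $a_\ell$ neighbors in $R_{j+1}$. Build $P_j$ in the same way from the numbers $b_i$.

Two of these four attachments are complete. The other two exist because
$$a_0\le|L_j|,\qquad|L_j|\text{ divides }a_0a_1,\qquad b_\ell\le M,\qquad M\text{ divides }b_{\ell-1}b_\ell.$$

*Balance.* Fix a sequence of layers $i_1=1,\dots,i_{t-1}=\ell-1$ that moves by $\pm1$ at each step. The crossings of $Q_j$ that follow it have total weight
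$$a_0a_\ell\prod_{s=1}^{t-1}\frac{a_{i_s}}{a_{i_s-1}+a_{i_s+1}}.$$
The interior nodes can be chosen independently, so by biregularity this weight is spread uniformly over $L_j\times R_{j+1}$. The same holds for $P_j$, and (1) shows that the totals agree. Lemma A.2 applies.

*Connectivity of $G$.* Each $Q_j$ has one *thin edge*, between its two singleton layers. After the three thin edges are removed from $F$, the negative edges of $\sigma_G$ form an edge cut. Every remaining cycle is then positive, so the cover is disconnected. Thus $\lambda(G)\le6$.

*Connectivity of $H$.* Delete fewer than $k$ nodes. Each hub copy remains a nonempty clique. Each copy of $P_j$ has survivors, and each survivor has a surviving neighbor on both sides, so it reaches both hubs. Each survivor in a copy of $Q_j$ reaches a hub by moving away from the thin edge. The hexagon survives, so $\kappa(H)\ge k$. ∎

### A.2 Properties of the DSS-WL coloring

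From now on, $G$ and $H$ are arbitrary graphs colored by DSS-WL. The word "determines" applies across both graphs. We use three facts, also derived by Zhang et al. (2023a, Appendix C).

- **(F1)** The type $\chi^u(v)$ determines $\chi(u)$, $\chi(v)$, whether $u=v$, and $\{\!\{\chi^u(w):w\sim v\}\!\}$.
- **(F2)** The color $\chi(u)$ determines $\{\!\{\chi^u(v):v\in V\}\!\}$.
- **(F3)** The color $\chi(v)$ determines $\{\!\{\chi^u(v):u\in V\}\!\}$.

Indeed, (F3) and all of (F1) except the claim about $\chi(u)$ are part of the update rule. Following a path from $v$ to the marked node shows that $\chi^u(v)$ determines $\chi^u(u)$, and hence $\chi(u)$. Conversely, $\chi(u)$ determines $\chi^u(u)$ by (F3). Double counting edges fixes the ratio between the sizes of adjacent type classes. Since the class of the root has size one, (F2) follows.

Fix a root color and consider the types having that root color. For a set $\Lambda$ of these types and a root $r$ of that color, put
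$$\Lambda(r)=\{v:\chi^r(v)\in\Lambda\}.$$
By (F1) and (F2), the number of nodes of each color in $\Lambda(r)$ does not depend on $r$. Neither does the number of edges between two such sets.

**Definition A.3 (Transplant).** Let $C$ be a color class in one graph, let $\emptyset\ne U\subseteq C$, and let $W\subseteq V$. The *transplant of $W$ from $U$* is the function on types
$$f(\tau)=\frac{|\{(u,v)\in U\times W:\chi^u(v)=\tau\}|}{|\{(u,v)\in U\times V:\chi^u(v)=\tau\}|}.$$

For a function $\varphi$ on types and a root $r$ of this color, in either graph, write $\varphi_r(v)=\varphi(\chi^r(v))$. By (F2),
$$\sum_vf_r(v)\varphi_r(v)=\operatorname*{avg}_{u\in U}\sum_{v\in W}\varphi_u(v).\tag{2}$$

We also need the following observation about types $\tau,\tau'$ that occur on adjacent nodes.

**(E)** Choose $(u,v,w)$ uniformly subject to $u\in U$, $v\sim w$, $\chi^u(v)=\tau$ and $\chi^u(w)=\tau'$. Then $\Pr[v\in W]=f(\tau)$ and $\Pr[w\in W]=f(\tau')$.

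This holds because, by (F1), all pairs of type $\tau$ extend to equally many such triples, and likewise for $\tau'$.

For $h:V\to[0,1]$ and an edge $e=vw$, put $\nabla h(e)=|h(v)-h(w)|$ and $\bar h(e)=\frac12(h(v)+h(w))$. The *level sets* of $h$ are the sets $\{h>\theta\}$ for $0\le\theta<1$. Each occurs for an interval of $\theta$ of positive length, and
$$\operatorname{TV}(h):=\sum_e\nabla h(e)=\int_0^1\delta(\{h>\theta\})\,d\theta.$$

By (E), $|f(\tau)-f(\tau')|\le\Pr[vw\in\partial W]$. Summing over pairs of types gives, for $\varphi\ge0$,
$$\sum_e\bar\varphi_r(e)\,\nabla f_r(e)\le\operatorname*{avg}_{u\in U}\sum_{e\in\partial W}\bar\varphi_u(e).\tag{3}$$
In particular, $\operatorname{TV}(f_r)\le\delta(W)$.

The next lemma is where aggregation across subgraphs enters.

**Lemma A.4 (Reciprocity).** Let $C=U\sqcup U'$ with both parts nonempty. Let $f$ and $g$ be the transplants of the same set $W$ from $U$ and from $U'$, respectively. Then every node $v$ of the graph satisfies
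$$\operatorname*{avg}_{u\in U'}f_u(v)=\operatorname*{avg}_{u\in U}g_u(v).$$

*Proof.* Let $X$ be the color class of $v$, and put $p=|W\cap X|/|X|$. By (F2) and (F3), the pairs of any type $\tau$ in $C\times X$ form a biregular relation. Counting those that end in $W$ gives
$$|U|f(\tau)+|U'|g(\tau)=|C|p.$$
Average this over $\tau=\chi^u(v)$ with $u\in U$:
$$\sum_{u\in U}f_u(v)+|U'|\operatorname*{avg}_{u\in U}g_u(v)=|C|p.$$
By (2), each $f_u$ has mean $p$ on $X$. By (F3), the sum $\sum_{u\in C}f_u(x)$ is the same for all $x\in X$. Hence $\sum_{u\in C}f_u(v)=|C|p$. Subtracting the last two identities proves the lemma. ∎

### A.3 Proof of Theorem 4.1 and its corollaries

**Lemma A.5.** Let $B$ split a color class $C$, and put $A=V\setminus B$. Let $f$ be the transplant of $A$ from $A\cap C$. Then
$$\operatorname*{avg}_{u\in B\cap C}\operatorname{TV}(\mathbf 1_B\,f_u)\le\delta(B).$$

*Proof.* Let $g$ be the transplant of $A$ from $B\cap C$. On every edge, the product rule gives
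$$\nabla(\mathbf 1_Bf_u)\le\overline{\mathbf 1_B}\,\nabla f_u+\bar f_u\,\nabla\mathbf 1_B.$$
Sum over the edges and average over $u\in B\cap C$. By (E) applied to $g$, the first term becomes $\sum_e(1-\bar g_r(e))\nabla f_r(e)$, for any root $r\in C$. By (3), this is at most
$$\sum_{e\in\partial B}\Big(1-\operatorname*{avg}_{u\in A\cap C}\bar g_u(e)\Big).$$
The second term becomes $\sum_{e\in\partial B}\operatorname{avg}_{u\in B\cap C}\bar f_u(e)$. By Lemma A.4, applied at both ends of each edge, the two averages cancel. What remains is $\delta(B)$. ∎

**Lemma A.6.** Let $B$ split a color class $C$. Suppose that every proper subset of $B$ meeting $C$ has a cut larger than $\delta(B)$. Let $\tau$ be a type occurring in $(B\cap C)\times B$. Then:

1. $\tau$ does not occur in $(C\setminus B)\times B$.
2. $\tau$ does not occur in $(B\cap C)\times(C\setminus B)$.

*Proof.* Take $f$ as in Lemma A.5, and let $u\in B\cap C$. Since $f_u(u)=1$, every level set of $\mathbf 1_Bf_u$ is a subset of $B$ containing $u$. By the hypothesis and Lemma A.5, all these level sets equal $B$. Hence $f_u=1$ on $B$, so $f(\tau)=1$. This is item 1.

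If $\tau$ occurs in $C\times C$, its pairs form a digraph on $C$ in which all in-degrees and out-degrees are equal. By item 1, no arc enters $B\cap C$. Therefore no arc leaves it. ∎

**Proposition A.7.** Fix a color and an integer $k\ge0$, and write $C$ for the class of that color in either graph. There is a set $\Lambda$ of types such that, for all roots $u,u'$ of that color in the same graph:

- (a) $u\in\Lambda(u)$ and $\delta(\Lambda(u))\le k$.
- (b) $\Lambda(u)$ and $\Lambda(u')$ are equal or disjoint.
- (c) No set $W$ with $\delta(W)\le k$ splits $\Lambda(u)\cap C$.

*Proof.* Start with all types, so that $\Lambda(u)=V$. While (c) fails, we shrink $\Lambda$, maintaining (a), (b) and the following condition for every root $u$.

- (d) Either $\Lambda(u)=V$, or there is a node $z\notin\Lambda(u)$ such that every superset of $\Lambda(u)$ avoiding $z$ has cut at least $\delta(\Lambda(u))$.

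*Choosing a cut.* Let $k'\le k$ be the least size of a cut that splits some $\Lambda(u)\cap C$, taken over all roots in both graphs. Call $B$ a *candidate* if $\delta(B)=k'$ and, for some root $u$, the set $B$ lies in $\Lambda(u)$ and splits $\Lambda(u)\cap C$.

Candidates exist. Suppose $W$ attains $k'$ for $T=\Lambda(u)$. If $T=V$, then $W$ is a candidate. Otherwise take $z$ from (d), and complement $W$ if necessary so that $z\notin W$. Submodularity gives
$$\delta(W\cap T)\le\delta(W)+\delta(T)-\delta(W\cup T)\le k',$$
so $W\cap T$ is a candidate.

*Describing it by types.* Let $B\subseteq T=\Lambda(u)$ be any candidate with the fewest nodes. A proper subset of $B$ that meets $C$ also splits $T\cap C$, so its cut exceeds $k'$. Thus Lemma A.6 applies to $B$.

Let $h$ be the transplant of $B$ from $B\cap C$. By (a) and (b), $\Lambda(r)=T$ for all $r\in B\cap C$. For such $r$, the function $h_r$ therefore vanishes outside $T$. By Lemma A.6(2), it equals $1$ on $B\cap C$ and $0$ on $C\setminus B$.

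Every level set of $h_r$ thus splits $T\cap C$ and has cut at least $k'$. Since $\operatorname{TV}(h_r)\le k'$, all level sets are candidates. The top one, $\{h_r=1\}$, lies in $B$, so it equals $B$. With $\Lambda_B=\{\tau:h(\tau)=1\}\subseteq\Lambda$, we have shown
$$\Lambda_B(r)=B\qquad\text{for all }r\in B\cap C.\tag{4}$$

*Restoring the invariants.* Fix one such $B$ and put $\Lambda'=\Lambda_B$. Let $r$ be any root of the given color, in either graph. The set $B'=\Lambda'(r)$ lies in $\Lambda(r)$ and contains $r$. It has the same cut size and color counts as $B$. Hence it is also a candidate with the fewest nodes, and (a) holds.

Apply (4) to $B'$. Since $\Lambda_{B'}(r)=\Lambda'(r)$ and every type occurs at $r$, we get $\Lambda_{B'}=\Lambda'$. Suppose that $\Lambda'(r')$ meets $B'$. Then Lemma A.6(1) forces $r'\in B'$, and (4) gives $\Lambda'(r')=B'$. This proves (b).

For (d), take $z\in(\Lambda(r)\cap C)\setminus B'$. Every superset of $B'$ avoiding $z$ splits $\Lambda(r)\cap C$, so its cut is at least $k'=\delta(B')$.

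Replace $\Lambda$ by $\Lambda'$. The sets shrink strictly, so the process ends, and then (c) holds. ∎

**Proof of Theorem 4.1.** Fix $k$, and write $x\equiv y$ if $\lambda(x,y)>k$. By symmetry, it suffices to show that $u\equiv v$ implies $u'\equiv v'$. By (F1) and (F2), the two graphs have the same color counts.

Call the sets in Proposition A.7 *territories*. By (a), a territory is a union of $\equiv$-classes. Call a nonempty intersection of an $\equiv$-class with a color class $C$ a *$C$-group*. By (a) and (c), the $C$-groups are exactly the sets $\Lambda(r)\cap C$. So they all have the same size, and their number $n_C$ is the same in both graphs.

Let $C$ and $X$ be the color classes of $u$ and $v$, and let $\Lambda$ be the type set for $C$. Since $u\equiv v$, each of these nodes lies in the territory of the other. All territories for $C$ have the same color counts, so each contains the same number $p\ge1$ of $X$-groups. Likewise, each territory for $X$ contains the same number $q\ge1$ of $C$-groups. By (b),
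$$n_X\ge p\,n_C\qquad\text{and}\qquad n_C\ge q\,n_X.$$
Hence $p=1$. Consequently $D=\Lambda(u')\cap X$ is a single group in $H$. Since $\chi^u(v)\in\Lambda$, this group contains every node whose type from $u'$ is $\chi^u(v)$, including $v'$.

Suppose that a set $W$ in $H$ contains $u'$, avoids $v'$, and has $\delta(W)\le k$. Then $W$ avoids all of $D$. Its transplant $f$ from $\{u'\}$ satisfies
$$f_u(u)=1,\qquad f_u(v)=0,\qquad\operatorname{TV}(f_u)\le k.$$
Some level set of $f_u$ separates $u$ from $v$ with at most $k$ edges. This contradicts $u\equiv v$. ∎

**Proof of Corollary 4.2.** For every $u$ we have $\lambda(G)=\min_v\lambda(u,v)$. By Theorem 4.1 and (F2), $\chi(u)$ determines this value. It also determines the multiset of colors in the $k$-edge-connected component of $u$, for each $k$. So two components at the same level, in either graph, that share a color have equal color multisets.

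If two components at level $k$ have equal color multisets, counting the nodes of one color shows that they have equally many children with each color multiset. Matching children recursively from the root gives an isomorphism of the component trees. ∎

**Proof of Corollary 4.4.** The graph is regular, say of degree $d$. Apply Proposition A.7 with $k=\lambda(G)$, and let $T=\Lambda(u)$. By (c), $T\ne V$. By (b) and (F1), all nodes of $T$ have the same number $j$ of neighbors outside $T$. We have $j\ge\max(1,d+1-|T|)$. Therefore $\lambda(G)\ge\delta(T)=j|T|\ge d$. A single node gives the reverse inequality. ∎

### A.4 Proof of Theorem 4.3

Call a separation *visible* if its three parts are unions of type classes from one root. The same sets of types then define a separation, with the same color counts, at every root of that color in either graph.

**Lemma A.8.** Let $(A,S,B)$ be a separation, and let $\omega$ be a positive weight on nodes that depends only on color. There is a visible separation whose separator $S^*$ satisfies
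$$\omega(S^*)\le\Big(1+\frac{|S|}{|B|}\Big)\omega(S).$$

*Proof.* Choose a color class $C$ meeting $B$ with $|S\cap C|/|B\cap C|\le|S|/|B|$. Put
$$\rho=\frac{|B\cap C|}{|C\setminus A|}\ge\frac{|B|}{|B|+|S|}.$$
We construct a root $r$ and functions $\Psi,\Psi^+$ on $V$, constant on the type classes of $r$, with three properties:

- $\Psi(v)\le\Psi^+(w)$ whenever $v=w$ or $v\sim w$.
- $\Delta:=\max\Psi-\min\Psi^+$ is positive.
- $\sum_v\omega(v)\big(\Psi^+(v)-\Psi(v)\big)\le\Delta\,\omega(S)/\rho$.

These properties suffice. For $\theta$ uniform in $(\min\Psi^+,\max\Psi)$, the sets $\{\Psi>\theta\}$ and $\{\Psi^+<\theta\}$ are the two sides of a visible separation. Its separator has expected weight at most $\omega(S)/\rho$.

*Case 1: $C\cap A=\emptyset$.* Take any $r\in A$. Let $f$ and $f^+$ be the transplants of $A$ and $A\cup S$ from $\{r\}$. Put $\Psi=f_r$ and $\Psi^+=f_r^+$.

The first property follows from (E), because all neighbors of $A$ lie in $A\cup S$. We have $\Psi(r)=1$, and $\Psi^+$ has mean $1-\rho$ on $C$, so $\Delta\ge\rho$. By (2), the sum in the third property equals $\omega(S)$.

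*Case 2: $C\cap A\ne\emptyset$.* Put $U=C\cap A$ and $U'=C\setminus A$. Let $f,f^+$ be the transplants of $A$ and $A\cup S$ from $U$. Let $g,g^+$ be their transplants from $U'$. Fix $r\in C$ and put $\mu=\min f_r^+$. Since $B\ne\emptyset$, we have $\mu<1$. Define
$$\Psi=\max(f_r-\mu,0)\,(1-g_r^+),\qquad\Psi^+=(f_r^+-\mu)(1-g_r).$$

For equal or adjacent $v,w$, we have $f_r(v)\le f_r^+(w)$ and $g_r(w)\le g_r^+(v)$, as in Case 1. This gives the first property. Also $\min\Psi^+=0$ and $\Psi(r)=(1-\mu)\rho$, so $\Delta\ge(1-\mu)\rho$.

Replacing $\max(f_r-\mu,0)$ by $f_r-\mu$ and expanding gives
$$\Psi^+-\Psi\le(f_r^+-f_r)(1-g_r)+(g_r^+-g_r)(f_r-\mu).$$
By (2) and Lemma A.4, the $\omega$-weighted sum of the right side is
$$\sum_{s\in S}\omega(s)\Big(1-\operatorname*{avg}_{u\in U}g_u(s)+\operatorname*{avg}_{u\in U'}f_u(s)-\mu\Big)=(1-\mu)\,\omega(S).$$
This proves the third property. ∎

**Proof of Theorem 4.3.** If $G$ is complete, so is $H$, because colors determine degrees. Otherwise, let $(A,S,B)$ be a separation of $G$ with $|S|=\kappa$ and $|B|\ge(n-\kappa)/2$. Put $\eta=2\kappa/(n-\kappa)$.

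*Item 1.* Lemma A.8 with unit weights gives a visible separator of size at most $(1+\eta)\kappa$. It also occurs in $H$.

*Item 2.* Here $\eta\kappa<1$, so $\kappa(H)\le\kappa$. The size condition then holds for $\kappa(H)$ as well. Exchanging the graphs gives equality.

*Item 3.* By item 2, $\kappa(H)=\kappa$. Suppose $v$ lies in a minimum separator, and take $S$ to be that separator. Put $\epsilon=1/(\kappa+1)$. Give weight $1-\epsilon$ to the color of $v$ and weight $1$ to all other colors. The size condition implies $\eta\kappa\le\epsilon$. Lemma A.8 gives a visible separator with
$$\omega(S^*)\le(1+\eta)(\kappa-\epsilon)<\kappa.$$
Any $\kappa+1$ nodes weigh at least $\kappa$. So $|S^*|=\kappa$, and $S^*$ contains a node with the color of $v$. Let $\tau$ be the type of that node from the root that defines $S^*$.

By (F3), some root $r'$ of $H$ has $\chi^{r'}(v')=\tau$. The separator defined by the same types at $r'$ has $\kappa$ nodes and contains $v'$. The converse is symmetric. ∎

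## B Further Discussions with Prior Works

**Connectivity and WL algorithms.** Follow-up work obtained biconnectivity from weaker models. Zhang et al. (2023b) used a weaker subgraph GNN, Black et al. (2024) detected cut edges with RD alone, and Zhang, Zhao and Maron (2024) used eigenspace projections. The last paper also shows that these projections subsume the usual distances and are in turn subsumed by ESAN. Our results exhibit a classical graph problem in that gap. Kiefer and Neuen (2022) proved that 2-FWL detects separation pairs and the decomposition into triconnected components.

**Linear programming.** Maximum flow is definable in fixed-point logic with counting (Anderson, Dawar and Holm, 2015), and linear programs can be averaged over equitable partitions (Grohe et al., 2014). The inequality $\operatorname{TV}(f_r)\le\delta(W)$ is an instance of this averaging. It determines $\lambda(u,v)$ when both nodes are marked. With only $u$ marked, it gives the minimum cut between $u$ and the *whole type class* of $v$, which can be much larger. Lemmas A.4–A.6 and Proposition A.7 remove the need for the second mark.

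**Symmetric graphs.** The use of minimal sides of cuts comes from Watkins (1970) and Mader (1971). Averaging a set over its translates is the idea behind the isoperimetric inequalities of Babai and Szegedy (1992) and Coulhon and Saloff-Coste (1993), which motivated Lemma A.5.

A connected class of a symmetric association scheme has a single DSS-WL color. Corollary 4.4 therefore contains Godsil's edge-connectivity conjecture, already proved by Sun, Yang and Xu (2025). Its vertex analogue, Brouwer's conjecture, is the subject of arXiv:2612.46606, and we make no claim on it here.

**Spectral counterexamples.** Haemers (2020) constructed cospectral regular graphs with different connectivity. Our pairs also agree under GD-WL with every spectral encoding, and their connectivity ratio is unbounded. The construction uses signed double covers (see Bilu and Linial, 2006) and a twist in the manner of Cai, Fürer and Immerman (1992). Cancellation between parallel channels is known in physics as Aharonov-Bohm caging (Vidal, Mosseri and Douçot, 1998), and identity (1) is a Doob transform. The added ingredient is that channels with very different cut capacities can cancel exactly.
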